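\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dbeta}{\mathrm{Beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Guaranteeing the sign of the\\ logistic regression coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Let doses be chosen sequentially, with binary outcomes that follow a logit, probit or other log-concave model with location $\mu$ and scale $\sigma$. Call a design sign-safe if the maximum likelihood estimate of the slope is positive after every sequence of runs in which both outcomes occur. We show that no sign-safe design permits consistent estimation of $\sigma$, or of any quantile such as the LD50, even if finitely many artificial data points are supplied at the start. Prior bounds on the parameters can change this, and we find exactly which ones do. With real data only, one needs an upper bound on $\sigma$, together with either two bounds on $\mu$, or one bound on $\mu$ and a positive lower bound on $\sigma$. Given such bounds, any design with bounded doses can be made sign-safe by inserting $O(\log n)$ extra runs among the first $n$. For designs of Robbins--Monro type this order cannot be improved.
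\end{abstract}

\section{Introduction}

This note asks whether an experimenter who chooses the $x$ values in a binary regression, one at a time, can make sure that the fitted slope never has the wrong sign. The answer is that the guarantee is incompatible with consistent estimation, unless enough is known beforehand about the response curve.

The question comes from \cite{owen:roed:2014}. They proved that, for log-concave links, the maximum likelihood estimate (MLE) of the slope has the sign of the difference between the average $x$ at responses and the average $x$ at non-responses. Their motivation was sensitivity testing, where the response probability is known to increase with the dose $x$, and yet an unlucky sequence of outcomes can produce a negative slope. For instance, an up-and-down test with unit steps and outcomes $0,1,1,1,1$ uses the doses $0,1,0,-1,-2$, so the difference of averages is $-1/2$. They describe two remedies. One is to keep testing, as recommended by \cite{ray:roed:neye:2014}. The other is to add an artificial observation at an extreme dose. Their theorem tells us when a given data set has the problem. It does not say whether a design, perhaps helped by artificial observations fixed in advance, can prevent it.

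Prevention alone is easy. Once the difference of averages is positive, testing forever at the current average dose keeps it positive. But that design learns only one point on the curve. It is natural to think that a better design could build up a margin and then explore cautiously, retreating whenever the margin gets small.

We show that every such design has a positive probability of stalling for good. The reason is that the sample cross product of dose and outcome, which carries the sign of the slope, is a martingale when the outcomes are drawn from P\'olya's urn. This holds for every design. The next dose acts as a stake in a fair game, and a gambler who may not go into debt must eventually make only tiny bets. The one way out is to arrange that any stall occurs at a dose and a response rate that are known to be incompatible. That can be done under some prior bounds and not under others. Knowing that the location lies in a short interval is not enough, for example, and neither is knowing that the scale does.

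Section~\ref{sec:notation} gives the notation and the main theorem. Section~\ref{sec:nec} proves that its conditions are necessary, and Section~\ref{sec:suf} constructs the designs that make them sufficient. Section~\ref{sec:converge} treats designs whose doses converge to a target quantile, as in \cite{robb:monr:1951}. These are never sign-safe, and we find the order of the number of extra runs needed to repair them.

Some related results are worth recording. The procedures of \cite{neye:1994} and \cite{wu:tian:2014} start from guesses at two bounds for the location and at a value for the scale; see \cite{roed:2020} for an implementation. Our conditions involve bounds on the same quantities. \cite{chri:stol:hjor:2023} study the large sample behavior of standard sensitivity designs, and \cite{kris:bodk:bibb:2022} study the bias that adaptation induces in the slope. A requirement on all outcome sequences appears in the coherence principle of \cite{cheu:2005}, which restricts the direction of the next dose. The closest result in spirit is that of \cite{azri:mand:rino:2011}, who show that a design that always treats at the estimated maximum tolerated dose cannot be strongly consistent for every response curve. Stalling is also familiar as incomplete learning in adaptive control \citep{lai:robb:1982}. In those two settings the next dose is tied to the current estimate. Here the doses are free, and the only constraint is a sign.

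\section{Notation and main result}\label{sec:notation}

A run at dose $x\in\real$ gives a response, $y=1$, with probability
$$F(x)=G\Bigl(\frac{x-\mu}{\sigma}\Bigr),$$
whatever happened in earlier runs. Otherwise $y=0$. The $q$'th quantile is $\xi_q=\mu+\sigma G^{-1}(q)$ for $0<q<1$. The following assumption is in force throughout. It covers the logit, probit and complementary log-log models.

\begin{assumption}[Link condition]
The distribution function $G$ has a positive, continuously differentiable and log-concave density on $\real$.
\end{assumption}

Prior knowledge confines $(\mu,\sigma)$ to the rectangle
$$\Theta=(\mu_-,\mu_+)\times(\sigma_-,\sigma_+),\qquad -\infty\le\mu_-<\mu_+\le\infty,\quad 0\le\sigma_-<\sigma_+\le\infty.$$
A design consists of $m\ge0$ fixed pairs $(x_1,y_1),\dots,(x_m,y_m)$, called artificial points, and a nonrandom rule giving $x_i$ as a function of $y_1,\dots,y_{i-1}$ for each $i>m$. A history of length $n\ge m$ is a possible value of $(y_1,\dots,y_n)$. Every history has positive probability at every parameter value. An estimator is consistent on a set if it converges in probability to its target at each parameter value in that set.

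For a history of length $n$, let $a_n$ and $b_n$ count the responses and non-responses, let $\bar y_n=a_n/n$, and let $t_n=(1/n)\sum_{i=1}^nx_i$ be the average dose. The history is \emph{mixed} if $a_nb_n>0$. In that case let $\bar x_{1,n}$ and $\bar x_{0,n}$ be the average doses at responses and at non-responses. The cross product $S_n=\sum_{i=1}^n(x_i-t_n)y_i$ then satisfies
\begin{equation}\label{eq:S}
S_n=\frac{a_nb_n}{n}(\bar x_{1,n}-\bar x_{0,n})=a_n(\bar x_{1,n}-t_n)=b_n(t_n-\bar x_{0,n}).
\end{equation}

Let $(\hat\alpha_n,\hat\beta_n)$ be the unrestricted MLE in the model $G(\alpha+\beta x)$, computed from all $n$ points. Suppose that some response has a larger dose than some non-response, and some non-response has a larger dose than some response. Then the MLE exists uniquely \citep{silv:1981}, and Theorems 2 and 3 of \cite{owen:roed:2014} give
$$\sign(\hat\beta_n)=\sign(S_n).$$
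At any other mixed history whose doses are not all equal, the data are separated and the same equation holds with $\hat\beta_n=\pm\infty$. We therefore call a design \emph{sign-safe} if $S_n>0$ at every mixed history.

\begin{theorem}\label{thm:main}
Let $\theta$ be $\sigma$ or any one quantile $\xi_q$. There is a sign-safe design under which $\theta$ has an estimator consistent on $\Theta$ if and only if the following holds.
\begin{enumerate}
\item[(a)] When artificial points are allowed: $\sigma_+<\infty$, and at least one of $\mu_-$ and $\mu_+$ is finite. One artificial point is then enough.
\item[(b)] When they are not allowed: $\sigma_+<\infty$, and either both of $\mu_-$ and $\mu_+$ are finite, or one of them is finite and $\sigma_->0$.
\end{enumerate}
Under these conditions the design can be chosen so that the MLE is strongly consistent for $(\mu,\sigma)$.
\end{theorem}

The proof of necessity uses only $S_n\ge0$. So when the conditions fail, as they do in the usual unrestricted model, every design that permits consistent estimation gives a strictly negative slope at some stage with positive probability.

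Standard facts about martingales and P\'olya's urn can be found in \citet[Chapter 4]{durr:2019}. By the strong law we mean that $\bar y_n-(1/n)\sum_{i=1}^nF(x_i)\to0$ almost surely under the model.

\section{Proof of necessity in Theorem~\ref{thm:main}}\label{sec:nec}

Throughout this section we fix a design with $S_n\ge0$ at every mixed history.

\subsection{A fair game}

Choosing $x_{n+1}$ is the same as choosing the step
$$\eta_n=t_{n+1}-t_n=\frac{x_{n+1}-t_n}{n+1}.$$
Let $V_n=\sum_{i=1}^n(x_i-t_n)^2$. The usual updating formulas \citep{welf:1962} read
\begin{equation}\label{eq:update}
S_{n+1}=S_n+n\eta_n(y_{n+1}-\bar y_n)\quad\text{and}\quad V_{n+1}=V_n+n(n+1)\eta_n^2.
\end{equation}
Thus a response adds $b_n\eta_n$ to $S_n$ and a non-response subtracts $a_n\eta_n$. Both results must be nonnegative, so at a mixed history
\begin{equation}\label{eq:stake}
|\eta_n|\le S_n/\min(a_n,b_n)\le S_n.
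\end{equation}

For a mixed history $h$ of length $n$, let $Q_h$ be the law that continues $h$ by P\'olya's urn: $y_{k+1}=1$ with conditional probability $\bar y_k$, for $k\ge n$. Under $Q_h$, the fraction $\bar y_k$ converges to a limit $P\sim\dbeta(a_n,b_n)$. An extension of $h$ to length $N$ has probability $B(a_N,b_N)/B(a_n,b_n)$, where $B$ is the beta function.

\begin{lemma}\label{lem:stall}
Under $Q_h$, the sequence $(S_k)_{k\ge n}$ is a martingale. Almost surely, $S_k$ and $V_k$ are bounded, and $x_k$ and $t_k$ converge to the same finite limit $T$.
\end{lemma}
\begin{proof}
The martingale property follows from~\eqref{eq:update}. A nonnegative martingale converges, and by \cite{aust:1966} the squared increments of any $L^1$-bounded martingale have a finite sum almost surely. Since $0<P<1$, this gives $\sum_kk^2\eta_k^2<\infty$. Hence $V_k$ is bounded, $\sum_k|\eta_k|<\infty$ by the Cauchy--Schwarz inequality, and $x_{k+1}-t_k=(k+1)\eta_k\to0$.
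\end{proof}

Let $\Gamma$ be the set of $(t,p)\in\real\times(0,1)$ such that each neighborhood $U$ of $(t,p)$ has $Q_h((T,P)\in U)>0$ for some mixed $h$. These are the places where the design can stall. The set $\Gamma$ is closed in $\real\times(0,1)$, and $Q_h((T,P)\in\Gamma)=1$ for every mixed $h$. In particular $\Gamma$ is not empty. A stall on one of the model's curves rules out consistency.

\begin{lemma}\label{lem:cover}
Suppose that $(t,p)\in\Gamma$ and $p=G((t-\mu_0)/\sigma_0)$. Then neither $\sigma$ nor any $\xi_q$ has an estimator that is consistent on a neighborhood of $(\mu_0,\sigma_0)$.
\end{lemma}
\begin{proof}
Given the neighborhood, choose a bounded open interval $J\ni\mu_0$ and two values $\sigma_1\ne\sigma_2$ near $\sigma_0$, so that $J\times\{\sigma_1,\sigma_2\}$ lies in the neighborhood and $t-\sigma_jG^{-1}(p)\in J$ for $j=1,2$. Put $\mu_j=T-\sigma_jG^{-1}(P)$. Let $A$ be the set of outcome sequences that extend $h$, have $S_k$ and $V_k$ bounded, have limits $x_k\to T$ and $\bar y_k\to P\in(0,1)$, and have $\mu_1,\mu_2\in J$. Since $(t,p)\in\Gamma$, we can choose a mixed $h$ with $Q_h(A)>0$.

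Let $R_j$ be the law of the outcomes when $\sigma=\sigma_j$ and $\mu$ is drawn uniformly from $J$. We claim that, on $A$, the law $Q_h$ is absolutely continuous with respect to $R_j$. Fix a sequence in $A$. Its doses are bounded. Expanding each term of the log likelihood about the dose $t_N$ gives
\begin{multline*}
\sum_{i=1}^N\bigl[y_i\log F(x_i)+(1-y_i)\log(1-F(x_i))\bigr]\\
=a_N\log r+b_N\log(1-r)+O(S_N+V_N),
\end{multline*}
uniformly in $\mu\in J$, where $r=G((t_N-\mu)/\sigma_j)$. The remainder is bounded, and removing the artificial points only increases the left side. As $\mu$ runs over $J$, the value $r$ covers a fixed interval around $P$ for all large $N$, and $|\mathrm{d}r/\mathrm{d}\mu|$ is bounded. The $\dbeta(a_N,b_N)$ distribution concentrates at $P$. Integrating over $\mu$, we find that the first $N$ outcomes have $R_j$ probability at least $cB(a_N,b_N)$ for large $N$, where $c>0$ depends on the sequence.

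So the ratio of $R_j$ probability to $Q_h$ probability has a positive lower limit on $A$. That ratio converges, $Q_h$ almost surely, to the density of the absolutely continuous part of $R_j$. This proves the claim.

By the strong law, when $(\mu,\sigma)$ is drawn as for $R_j$, we have $\mu=\mu_j$ almost surely on $A$. A consistent estimator of $\theta=\theta(\mu,\sigma)$ therefore converges on $A$ to $\theta(\mu_j,\sigma_j)$ in $R_j$ probability, and hence in $Q_h$ probability. Thus $\theta(\mu_1,\sigma_1)=\theta(\mu_2,\sigma_2)$ on $A$, $Q_h$ almost surely. This is false for $\theta=\sigma$. For $\theta=\xi_q$ we have $\theta(\mu_j,\sigma_j)=T+\sigma_j(G^{-1}(q)-G^{-1}(P))$, so equality requires $P=q$, which has probability zero.
\end{proof}

\subsection{Where the design stalls}

The next lemma says that a design with small $S_n/n$ can be made to stall close to where it is.

\begin{lemma}\label{lem:trap}
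Let $\epsilon>0$, and let $h$ be a history of length $n\ge\epsilon^{-2}$ with $3\epsilon\le\bar y_n\le1-3\epsilon$. Then $\Gamma$ contains a point $(t,p)$ with
$$|p-\bar y_n|\le2\epsilon\quad\text{and}\quad|t-t_n|\le\frac{2S_n}{\epsilon n}.$$
\end{lemma}
\begin{proof}
We bias the urn slightly against each bet. Let $\tau$ be the first $k\ge n$ with $|\bar y_k-\bar y_n|>2\epsilon$. Let $R$ continue $h$ by taking $y_{k+1}=1$ with conditional probability $\bar y_k+\lambda_k$, where
$$\lambda_k=-\frac{\epsilon n}{k}\,\sign(\eta_k)\,1_{k<\tau}.$$
For $k<\tau$ we have $\epsilon\le\bar y_k\le1-\epsilon$, so these are valid probabilities. The likelihood ratios of $R$ to $Q_h$ have second moments under $Q_h$ of at most
$$\prod_{k\ge n}\Bigl(1+\frac{(\epsilon n/k)^2}{\epsilon(1-\epsilon)}\Bigr)<\infty.$$
Hence $R$ is absolutely continuous with respect to $Q_h$.

Under $R$, the increments $(y_{k+1}-\bar y_k)/(k+1)$ of $\bar y_k$ have total absolute drift at most $\sum_{k\ge n}\epsilon n/(k(k+1))=\epsilon$. Their conditional variances sum to at most $1/(4n)$. The maximal inequality gives $R(\tau<\infty)\le1/(4n\epsilon^2)\le1/4$.

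By~\eqref{eq:update}, the drift of $S_k$ is $-\epsilon n|\eta_k|1_{k<\tau}$. Since $S_k\ge0$, the sum $\sum_{n\le k<\tau}|\eta_k|$ has expectation at most $S_n/(\epsilon n)$. It exceeds twice that bound with probability at most $1/2$. So with $R$ probability at least $1/4$, and hence with positive $Q_h$ probability, $(T,P)$ satisfies both of the stated inequalities.
\end{proof}

We also need to know that the stalling dose cannot be made to drop as the response rate rises.

\begin{lemma}\label{lem:nodrop}
Let $0<p<1$ and $v\in\real$. Suppose that $t\ge v$ for all $(t,r)\in\Gamma$ with $r$ in some open interval containing $p$. Then every mixed history with $\bar y_n>p$ has
\begin{equation}\label{eq:nodrop}
v\le t_n+\frac{S_n}{n(\bar y_n-p)}.
\end{equation}
Consequently, under any $Q_h$, we have $T\ge v$ almost surely on the event $P>p$.
\end{lemma}
\begin{proof}
Fix such a history $h$ and a horizon $N>n$. Let $\e_r$ denote expectation when $h$ is continued by independent Bernoulli$(r)$ outcomes, and let $\psi(r)=\e_r(t_N)-t_n$, a polynomial in $r$. We can write
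\begin{align*}
S_N&=\sum_{i=1}^N(x_i-t_N)(y_i-r)\\
&=S_n-n(t_N-t_n)(\bar y_n-r)+\sum_{i=n+1}^Nx_i(y_i-r)-t_N\sum_{i=n+1}^N(y_i-r).
\end{align*}
The first sum in the last line has mean zero. The second is $r(1-r)$ times the score for $r$. Therefore
$$0\le\e_r(S_N)=S_n-n(\bar y_n-r)\psi(r)-r(1-r)\psi'(r).$$
Let $w(r)=r^{a_n}(1-r)^{b_n}$, so that $w'=n(\bar y_n-r)w/(r(1-r))$. For $0<r\le p$ we get
$$(w\psi)'\le\frac{S_nw}{r(1-r)}\le\frac{S_nw'}{n(\bar y_n-p)}.$$
Integrating from $0$ to $p$ shows that $\e_p(t_N)$ is at most the right side of~\eqref{eq:nodrop}.

It remains to show that $\e_p((v-t_N)_+)\to0$ as $N\to\infty$. Choose $\epsilon>0$ so that $[p-4\epsilon,p+4\epsilon]$ lies in the given interval and in $(0,1)$. If $|\bar y_N-p|\le\epsilon$ and $N\ge\epsilon^{-2}$, then Lemma~\ref{lem:trap} gives $v-t_N\le2S_N/(\epsilon N)$. On histories of length $N$, the likelihood ratio of the Bernoulli$(p)$ law to $Q_h$ is a constant multiple of
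$$(N-1)\binom{N-2}{a_N-1}p^{a_N-1}(1-p)^{b_N-1}.$$
This is $O(\sqrt N)$ uniformly. When $|\bar y_N-p|>\epsilon$ it is $O(e^{-cN})$ for some $c>0$, by Hoeffding's inequality. Under $Q_h$, the mean of $S_N$ is $S_n$, and the mean of $|t_N-t_n|$ is at most $NS_n$ by~\eqref{eq:stake}. Hence
$$\e_p((v-t_N)_+)\le O(\sqrt N)\frac{2S_n}{\epsilon N}+O(e^{-cN})\bigl(|v-t_n|+NS_n\bigr)\to0,$$
which proves~\eqref{eq:nodrop}. For the last assertion, let $n\to\infty$ in~\eqref{eq:nodrop} and use Lemma~\ref{lem:stall}.
\end{proof}

\subsection{The three cases}

Suppose that $\theta$ has an estimator consistent on $\Theta$. Call $(t,p)$ \emph{covered} if $t=\mu+\sigma G^{-1}(p)$ for some $(\mu,\sigma)\in\Theta$. By Lemma~\ref{lem:cover}, no point of $\Gamma$ is covered. The conditions of Theorem~\ref{thm:main} can fail in three ways.

First, suppose that $\mu_-$ and $\mu_+$ are both infinite. Then every point is covered, which contradicts $\Gamma\ne\varnothing$.

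Second, suppose that $\sigma_+=\infty$. Choose $\mu'<v<\mu''$ in $(\mu_-,\mu_+)$ and $\sigma_0>\sigma_-$, and put $p_0=G(0)$. For $p>p_0$, all points with $t\ge\mu'+\sigma_0G^{-1}(p)$ are covered. For $p<p_0$, all points with $t\le\mu''+\sigma_0G^{-1}(p)$ are covered. So for small $\delta>0$, the points of $\Gamma$ with $p_0<p<p_0+\delta$ have $t<v$, and those with $p_0-\delta<p<p_0$ have $t>v$. Lemma~\ref{lem:nodrop} gives $T\ge v$ almost surely when $P>p_0-\delta/2$. But $p_0<P<p_0+\delta$ has positive probability, and then $T<v$.

Third, suppose that there are no artificial points, that $\sigma_-=0$, and that just one of $\mu_\pm$ is finite. The reflection $(x,y)\mapsto(-x,1-y)$ preserves $S_n$ and the link condition, so we may take $\mu_-=-\infty$. Every point with $t<\mu_+$ is covered, by taking $\sigma$ small. Thus Lemma~\ref{lem:nodrop} applies with $v=\mu_+$ and any $p$. For fixed $\sigma_0\in(0,\sigma_+)$, every point with $t<\mu_++\sigma_0G^{-1}(p)$ is covered. Thus the lemma also applies with any $v$, when $p$ is close enough to $1$.

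Let $t_k$ be the average dose along the sequence consisting entirely of responses. The history with $k$ responses followed by one non-response has average dose $t_{k+1}$ and $S_{k+1}=k(t_k-t_{k+1})\ge0$. For $p<k/(k+1)$, inequality~\eqref{eq:nodrop} reads
$$v\le t_{k+1}+\frac{k(t_k-t_{k+1})}{k-(k+1)p}.$$
Taking $v=\mu_+$ and $p\to0$ gives $t_k\ge\mu_+$. So $t_k$ decreases to a finite limit. Now take $v$ above that limit, fix $p$ close to $1$, and let $k\to\infty$. This gives a contradiction, and necessity is proved.

\section{Proof of sufficiency in Theorem~\ref{thm:main}}\label{sec:suf}

By reflection, we may suppose that $\mu_+$ and $\sigma_+$ are finite. A log-concave density has exponentially bounded tails. So after a known increasing affine change of the dose scale, every curve in the model satisfies
\begin{equation}\label{eq:tail}
1-F(x)\le e^{-2x}/6\quad\text{for }x\ge0.
\end{equation}
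Such a change does not affect the sign of $S_n$.

We will modify a given design, called the \emph{plan}, which has no artificial points. Each run is declared beforehand to be either planned or extra. The planned doses are computed by the plan from the outcomes of the planned runs alone. If there are almost surely infinitely many planned runs, at every parameter value, we call the result a \emph{padding} of the plan. The planned runs then have the same joint distribution as if the plan had been used by itself.

\subsection{The reserve}

Let $\Lambda(t)=e^t/(1+e^t)$. For integers $a,b\ge1$, let $I_{a,b}(t)$ be the probability that a $\dbeta(a,b)$ variable is at most $\Lambda(t)$. At a mixed history we define the reserve
$$W_n=S_n+\log I_{a_n,b_n}(t_n).$$
Our design keeps $W_n>0$, and hence $S_n>0$. The amount $-\log I_{a_n,b_n}(t_n)$ is set aside for steering any stall into the region $p\le\Lambda(t)$. Using the logarithm of a probability as such a cost is an idea from stochastic control \citep{flem:1978}.

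Write $n=a+b$, $I=I_{a,b}$ and $\rho=I'/I$. The density $I'=\Lambda^a(1-\Lambda)^b/B(a,b)$ has the decreasing logarithmic derivative $a-n\Lambda$. It follows that $I$ is log-concave \citep{bagn:berg:2005}, so $\rho$ is nonincreasing. Integrating $I''=(a-n\Lambda)I'$ up to $t$ also gives
\begin{equation}\label{eq:rho}
\rho(t)\ge a-n\Lambda(t).
\end{equation}
The standard recurrences for the incomplete beta function are
\begin{equation}\label{eq:recur}
I_{a+1,b}=(1-\rho/a)I\quad\text{and}\quad I_{a,b+1}=(1+\rho/b)I.
\end{equation}
They show that $0<\rho<a$ and that $I_{a,b}\ge I_{a,1}=\Lambda^a$. Hence
\begin{equation}\label{eq:cost}
0<-\log I_{a,b}(t)\le ae^{-t}.
\end{equation}

\begin{lemma}\label{lem:step}
At a mixed history, with $a=a_n$ and $b=b_n$, there is a unique $\eta^*>0$ such that
\begin{equation}\label{eq:etastar}
n\eta^*=\log\frac{1+\rho(t_n+\eta^*)/b}{1-\rho(t_n+\eta^*)/a}.
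\end{equation}
If $\eta_n=\eta^*+s$ with $s\ge0$, then $W_{n+1}\ge W_n-as$ for both outcomes, and
\begin{equation}\label{eq:dose}
x_{n+1}\ge\max\bigl(t_n,\,\log(a/b)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The right side of~\eqref{eq:etastar} is positive, continuous and nonincreasing in $\eta^*$, so there is a unique solution. Put $t'=t_n+\eta^*$ and $\rho=\rho(t')$. First let $s=0$. By~\eqref{eq:update} and~\eqref{eq:recur}, the two possible values of $W_{n+1}-S_n-\log I(t')$ are
$$b\eta^*+\log(1-\rho/a)\quad\text{and}\quad-a\eta^*+\log(1+\rho/b).$$
They are equal by~\eqref{eq:etastar}, so each equals their average with weights $a/n$ and $b/n$. Concavity gives $\log I(t')\ge\log I(t_n)+\rho\eta^*$. Substituting~\eqref{eq:etastar} for $\eta^*$ here, we find
$$W_{n+1}-W_n\ge\frac{a-\rho}{n}\log\frac{a-\rho}{a}+\frac{b+\rho}{n}\log\frac{b+\rho}{b}.$$
The right side is a Kullback--Leibler divergence, so it is nonnegative. Adding $s$ to the step increases the logarithmic term in $W_{n+1}$ and lowers $S_{n+1}$ by at most $as$.

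Finally, $x_{n+1}\ge t'+n\eta^*\ge t_n$. By~\eqref{eq:rho},
$$\frac{b+\rho}{a-\rho}\ge\frac{1-\Lambda(t')}{\Lambda(t')}=e^{-t'},$$
and so~\eqref{eq:etastar} gives $t'+n\eta^*\ge\log(a/b)$.
\end{proof}

\subsection{The rule}

At a mixed history with $W_n>0$ we use the following rule.
\begin{quote}
Make the next planned run if it would give $t_{n+1}\ge3\log(n+1)$, and would give $W_{n+1}>0$ for both outcomes. Otherwise make an extra run with $\eta_n=\eta^*+W_n/(2a_n)$.
\end{quote}
By Lemma~\ref{lem:step}, an extra run leaves $W_{n+1}\ge W_n/2$. So the reserve stays positive for every sequence of outcomes. We must show that extra runs are rare.

\begin{lemma}\label{lem:rule}
Let $F$ satisfy~\eqref{eq:tail}, and suppose that the plan's doses are almost surely bounded. Start the rule at a mixed history of length $n_0$ with $W_{n_0}>0$. Suppose that for some $\delta>0$,
\begin{equation}\label{eq:start}
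F(x)\ge\Lambda(x)+\delta\quad\text{whenever }t_{n_0}\le x<0.
\end{equation}
Then, almost surely, only $O(\log n)$ of the first $n$ runs are extra, and all but finitely many extra runs are responses at positive doses.
\end{lemma}
\begin{proof}
All statements below hold almost surely, and constants may be random. Let $K$ bound the absolute values of the planned doses. From~\eqref{eq:S} and~\eqref{eq:cost},
\begin{equation}\label{eq:Wlow}
W_n\ge b_n(t_n-\bar x_{0,n})-ne^{-t_n}.
\end{equation}
By~\eqref{eq:tail} and the Borel--Cantelli lemma, only finitely many non-responses have $x_i\ge\log i$. So for large $n$, all non-response doses to date are at most $\log n$. Then~\eqref{eq:Wlow} gives
\begin{equation}\label{eq:rich}
W_n\ge b_n\log n\quad\text{if $n$ is large and }t_n\ge3\log n.
\end{equation}
Once $\log n\ge K$, the same reasoning applies to either outcome of a proposed planned run. So for large $n$, the rule's second requirement follows from its first.

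We show next that there are infinitely many planned runs. Consider the event that all runs from some time on are extra. Extra runs raise $t_n$ and planned runs leave it positive, so $t_n\ge\min(t_{n_0},0)$ throughout. By~\eqref{eq:tail}, \eqref{eq:dose} and~\eqref{eq:start}, an extra run has response probability at least $\min(\bar y_n+\delta,5/6)$. Thus $\bar y_n$ has drift at least $\min(\delta,1/6)/(n+1)$ whenever $\bar y_n\le2/3$. Its martingale part converges and its increments tend to zero. Hence $\liminf\bar y_n\ge2/3$ on our event.

Eventually, then, $a_n\ge n/2$. By~\eqref{eq:tail} and~\eqref{eq:dose}, the conditional probability of a non-response is at most
\begin{equation}\label{eq:fail}
\frac16\Bigl(\frac{b_n}{a_n}\Bigr)^2\le\frac23\Bigl(\frac{b_n}{n}\Bigr)^2\le\frac{b_n}{3n}.
\end{equation}
The sequence $b_n/\prod_{k<n}(1+1/(3k))$, started at any fixed time and stopped when that probability first exceeds $b_n/(3n)$, is a nonnegative supermartingale. So $b_n=O(n^{1/3})$ on our event. The middle term of~\eqref{eq:fail} is then summable, and the conditional Borel--Cantelli lemma shows that $b_n$ and $\bar x_{0,n}$ are eventually constant.

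Now~\eqref{eq:dose} gives $x_n\ge\log n-O(1)$, and so $t_n\ge\log n-O(1)$. By~\eqref{eq:Wlow}, $W_n\ge t_n/2$ for large $n$, whence $\eta_n\ge t_n/(4n)$. Therefore $t_n$ grows at least as fast as a positive multiple of $n^{1/4}$, and the pending planned run eventually meets the first requirement. It is then made. So our event has probability zero.

It remains to count the extra runs. Let $Z_n=n(t_n-3\log n)$. For large $n$, the planned run is made exactly when it would leave $Z_{n+1}\ge0$. Suppose that $n$ is large, $Z_n\ge0$, and run $n+1$ is extra. By~\eqref{eq:rich}, $\eta_n\ge b_n\log(n)/(2n)$, and so
$$Z_{n+1}\ge(n+1)(\eta_n-3/n)\ge\tfrac13b_n\log n.$$
Since there are infinitely many planned runs, it follows that $Z_n\ge0$ for all large $n$. Each of the $n$ runs following run $n+1$ would, if planned, lower $Z$ by at most $K+3\log(2n+1)+3\le4\log n$. So this extra run is followed by at least $\lfloor b_n/12\rfloor$ consecutive planned runs.

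A planned run is a non-response with probability at least $1-F(K)>0$. By the strong law, $b_n$ is eventually at least a positive constant times the number of planned runs. In particular $b_n\to\infty$, so the extra runs have density zero, and so $b_n\ge cn$ for some $c>0$. The times of the extra runs therefore grow at least geometrically, which gives the count $O(\log n)$. Finally, a late extra run has $x_{n+1}\ge t_n\ge3\log n\ge\log(n+1)$, and only finitely many such runs are non-responses.
\end{proof}

\subsection{Starting the rule}

We need a sign-safe opening that almost surely reaches a history to which Lemma~\ref{lem:rule} applies. All runs in the opening are extra.

Suppose first that $y_1=0$, where the first point may be real or artificial. As long as there has been no response, take $x_{n+1}\ge0$ so large that $t_{n+1}\ge0$ and a response would give $S_{n+1}\ge2$. By~\eqref{eq:tail}, a response eventually occurs. At that time $a_n=1$, so $W_n\ge1$ by~\eqref{eq:cost}, and~\eqref{eq:start} is vacuous. With one artificial non-response, this is the opening for part~(a).

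If both of $\mu_\pm$ are finite, make a real first run at any dose. If $y_1=0$, continue as above. If $y_1=1$, use the reflected construction, which is available because $\mu_-$ is finite.

The last case has $\mu_-=-\infty$, $\sigma_->0$ and a real first run with $y_1=1$. Suppose that the first $k$ runs were all responses, and put $u=t_k$. Because $\sigma_->0$, the value $F(u-1)$ has a known positive lower bound. Using this and~\eqref{eq:tail}, we can choose $c\ge0$ and $\delta>0$ so that every curve in the model has
$$F(x)\ge\Lambda(x-c)+\delta\quad\text{for }u-1\le x<c.$$
When doses are measured from the new origin $c$, condition~\eqref{eq:tail} still holds. It is therefore enough to reach a mixed history that has, on the present scale,
\begin{equation}\label{eq:goal}
t_n=u-1\quad\text{and}\quad S_n+\log I_{a_n,b_n}(u-1-c)>0.
\end{equation}

Choose $j$ with $k+\log I_{k,j}(u-1-c)>0$. This is possible because $I_{k,j}(t)\to1$ as $j\to\infty$. Define $d_j=1$ and
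$$d_{i-1}=(k+1)d_i+(k+3)e^{c+1-u},\qquad i=j,\dots,2.$$
For $i=1,\dots,j$, choose the dose of run $k+i$ to make $t_{k+i}=u-d_i$, stopping at the first response. After $i$ non-responses we have $S_{k+i}=kd_i>0$ by~\eqref{eq:S}. There are three possibilities.

If all $j$ runs are non-responses, then~\eqref{eq:goal} holds. If the first response comes at some $i\ge2$, then $S_{k+i}\ge kd_{i-1}$, because the last step was positive. We make one more run, with step $d_i-1$. Either outcome leaves $t_n=u-1$, $a_n\le k+2$ and
$$S_n\ge d_{i-1}-(k+1)d_i=(k+3)e^{c+1-u}.$$
Then~\eqref{eq:goal} follows from~\eqref{eq:cost}. If the response comes at $i=1$, the history is still not mixed, and we begin again with $k+1$ in place of $k$. The doses along the all-response sequence are at most $x_1$, and $F(x_1)<1$. So almost surely we begin again only finitely often.

In each case we now have a sign-safe padding of any plan with almost surely bounded doses. To finish, let the plan alternate between two fixed doses. For fixed $(\alpha,\beta)$ with $\beta>0$, Lemma~\ref{lem:rule} shows that the extra runs contribute $O(\log n)$ to the log likelihood. So on that half plane, the log likelihood divided by $n$ converges almost surely to the expected log likelihood of the two-dose design, which has its unique maximum at the true parameter. The log likelihood is concave on $\real^2$. Hence the convergence is locally uniform on the half plane, and the MLE converges to the true parameter. This completes the proof of Theorem~\ref{thm:main}.

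\section{Designs that converge to a quantile}\label{sec:converge}

Many sensitivity designs drive the dose toward a target $\xi_q$. No prior bounds can make such a design sign-safe.

\begin{theorem}\label{thm:settle}
Consider a sign-safe design, with or without artificial points. Suppose that at $(\mu_0,\sigma_0)$ there is positive probability that $(1/n)\sum_{i=1}^n|x_i-t|\to0$ for some finite, possibly random, $t$. Then neither $\sigma$ nor any $\xi_q$ has an estimator that is consistent on a neighborhood of $(\mu_0,\sigma_0)$. In particular, no sign-safe design has $x_n\to\xi_q$ almost surely at all points of a nonempty open set of parameters.
\end{theorem}
\begin{proof}
The function $G$ is Lipschitz. By the strong law, there is an outcome sequence along which $\sum_{i\le n}|x_i-t|=o(n)$ and $\bar y_n\to p=G((t-\mu_0)/\sigma_0)$. Along this sequence $t_n\to t$ and $S_n=\sum_{i\le n}(x_i-t)(y_i-\bar y_n)=o(n)$. Apply Lemma~\ref{lem:trap}, letting $n\to\infty$ and then $\epsilon\to0$. Since $\Gamma$ is closed, $(t,p)\in\Gamma$, and Lemma~\ref{lem:cover} gives the first claim. The second follows because $x_n$ would itself be a consistent estimator of $\xi_q$.
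\end{proof}

Such designs need extra runs, and the number used in Section~\ref{sec:suf} is of the right order. The rate condition in part~(ii) below is the usual behavior of Robbins--Monro schemes.

\begin{theorem}\label{thm:pad}
Let $\Theta$ satisfy the condition in Theorem~\ref{thm:main}(b), or that in Theorem~\ref{thm:main}(a) if an artificial point is allowed. Consider a plan whose doses $x_j'$ are almost surely bounded at each point of $\Theta$. For a padding, let $e_n$ be the number of extra runs among the first $n$.
\begin{enumerate}
\item[(i)] There is a sign-safe padding with $e_n=O(\log n)$ almost surely at each point of $\Theta$.
\item[(ii)] Suppose that at each point of $\Theta$ there is $\gamma\in(0,1)$ with $x'_j-\xi_q=O(j^{-\gamma})$ almost surely. Then for every sign-safe padding and every point of $\Theta$, the event $e_n=o(\log n)$ has probability zero.
\end{enumerate}
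\end{theorem}
\begin{proof}
Part (i) was proved in Section~\ref{sec:suf}. For part (ii), let $D_n=\sum_{i=1}^n|x_i-\xi_q|$. Then $S_n\le D_n$ and $|t_n-\xi_q|\le D_n/n$. On the event $e_n=o(\log n)$ we have $\bar y_n\to q$ almost surely. By~\eqref{eq:stake}, there is then a constant $C$ such that for large $n$,
$$|x_{n+1}-\xi_q|\le\frac{D_n}n+\frac{(n+1)S_n}{\min(a_n,b_n)}\le CD_n.$$
So each late extra run multiplies $D_n$ by at most $1+C$. The planned runs add a total of $O(n^{1-\gamma})$. Hence $D_n=O((1+C)^{e_n}n^{1-\gamma})=o(n)$ on this event. The most recent planned dose is an estimator of $\xi_q$ that is consistent on $\Theta$. By Theorem~\ref{thm:settle}, the event has probability zero.
\end{proof}

The extra runs in part (i) are few, but their doses are extreme, and the construction is not offered for laboratory use. Theorem~\ref{thm:settle} shows that this feature cannot be removed. If a plan whose doses converge to $\xi_q$ is made sign-safe by a vanishing fraction of extra runs, then the extra doses are almost surely unbounded.

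\end{document}
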